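\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cw}{\mathbf{cw}}

\title{Work-Competitive Scheduling for Cooperative Computing\\ on Arbitrary Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Suppose that $p$ processors must carry out $t$ idempotent tasks of equal length while an adversary repeatedly splits the network into groups and merges them again. The members of a group pool their results, and different groups cannot communicate. Every group keeps working until it knows that all tasks are done. The cost is the \emph{work}: the number of task executions, repetitions included.

Permanent disconnection forces work $pt$, so an on-line algorithm is compared with an off-line schedule that knows all reconfigurations in advance. The known competitive ratios have the form $1+\gamma\cdot\cw$. The \emph{computation width} $\cw$ measures how far the network fragments, and the coefficient $\gamma$ depends on the tasks. This coefficient has been studied for independent tasks~\cite{GRS} and for tasks arranged in levels, each task depending on the entire previous level~\cite{KRS}. In both cases the tasks that a group may start are interchangeable, and a uniformly random choice is the natural rule.

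A general task graph gives the algorithm much more freedom. It can favor the critical path, send an isolated group deep into one branch, or save a large supply of independent tasks for the next partition. Can some task graph, with an algorithm designed for it, make fragmentation almost free?

We determine how much can be gained. If the longest chain of dependencies has $k$ tasks, every algorithm achieves the coefficient $1-k/t$. We prove that on \emph{every} task graph, no algorithm improves on this by more than a factor polylogarithmic in $k$. This holds already at width two, provided there are at least a constant times $\log^3k$ processors. With unrestricted width, $t\ge k^2$ and $p\ge t\ln t$, the largest possible improvement over all task graphs is a factor of exactly $(1+o(1))\ln k/\ln\ln k$.

\section{Our Results}

Cooperation in partitionable networks was studied by Dolev, Segala and Shvartsman~\cite{DSS}. Georgiou, Russell and Shvartsman~\cite{GRS} introduced the competitive framework and the computation width. They proved that Random Select is $(1+\cw/e)$-competitive on independent tasks and gave an asymptotically matching lower bound. Kari, Russell and Shashidhar~\cite{KRS} adapted that algorithm to complete leveled graphs under the name Modified-$RS$. For two levels, with a fraction $\alpha$ of the tasks in the first, their asymptotic coefficient is $1-\alpha+\alpha e^{-1-e(1-\alpha)/\alpha}$, and they state a recurrence for more levels. General task graphs have been treated in models with unreliable workers and a central scheduler~\cite{Mal,AHKSW}. We know of no earlier lower bound for all task graphs in the model of~\cite{GRS}.

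Let $G$ be any directed acyclic graph with $t$ tasks and $k$ levels. Write the best randomized competitive ratio on patterns of width at most $w$ as $1+\gamma(G,p,w)\,w$. Put $\ell=\lceil\log_2k\rceil+2$. Theorems~\ref{thm:all} and~\ref{thm:greedy} show that, for absolute constants $c_0,C_0>0$, all $w\ge2$ and all $p\ge\max(w,C_0\ell^3)$,
\[
\frac{c_0\,(1-k/t)}{\ell\,\ln\ell\,(\ln\ell+\ell/w)}\ \le\ \gamma(G,p,w)\ \le\ 1-\frac kt .
\]
In this range the length of the critical path determines the coefficient of every task graph up to a polylogarithmic factor. For fixed $k$ and $t\ge2k$, the ratio is $1+\Theta(w)$ whatever the edges are.

A logarithmic gap between the two sides is unavoidable, and for large widths we find its exact size. Theorems~\ref{thm:sharp} and~\ref{thm:example} give, as $k\to\infty$,
\[
\inf\gamma(G,p,w)=\frac{\ln\ln k+O(\ln\ln\ln k)}{\ln k},
\]
where the infimum is over all $k$-level task graphs with $t\ge k^2$, all $w\ge t$ and all $p\ge\max(w,t\ln t)$. Modified-$RS$ attains this value, for all widths at once, on certain complete leveled graphs with $t\le k^4$. The first level of these graphs holds a vanishing fraction $\alpha_1$ of the tasks, whereas the $k$-level coefficient in~\cite{KRS} is at least $1-\alpha_1$. That formula is therefore not tight when $k$ may grow with $t$.

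The lower bounds use patterns that split and merge in rounds, as in~\cite{GRS,KRS}. The difficulty is to choose the rounds for an arbitrary graph, since an algorithm that falls behind may have many more tasks to choose from than the off-line schedule. We use the algorithm itself to make the choice. If it seldom repeats a task, its runs can be rearranged into an off-line schedule with larger rounds, and this cannot go on indefinitely.

Two ingredients come from earlier work. Lemma~\ref{lem:slots}(b) is a version of the entropy rounding of Cardinal, Fiorini, Joret, Jungers and Munro~\cite{CFJJM}, which builds on Kahn and Kim~\cite{KK}. Lemma~\ref{lem:charge} is a variant of the degree-counting argument of~\cite{GRS,KRS}. We prove both in the form needed here.

\section{Model and Definitions}

\begin{definition}
A \textbf{$t$-DAG}, or task graph, is a directed acyclic graph $G$ on a set $V$ of $t$ tasks. We write $x<y$ if a nonempty directed path leads from $x$ to $y$. The \textbf{level} of $x$ is the largest size of a chain ending at $x$, and $k$ is the number of levels. The graph is \textbf{complete} if any two tasks on different levels are comparable. A set of tasks is \textbf{closed} if it contains all predecessors of its members.
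\end{definition}

\begin{definition}[\cite{GRS,KRS}]
A \textbf{computational $(p,t)$-DAG}, or pattern, is a finite directed acyclic graph $C$ whose vertices have weights $h(v)\in\{0,\dots,t\}$ and whose vertices and edges are labeled by nonempty subsets of $[p]$, such that:
\begin{enumerate}
\item every maximal path has weight at least $t$;
\item the labels of the sources partition $[p]$;
\item the label of a vertex is partitioned by the labels of its incoming edges, if it has any, and likewise by those of its outgoing edges.
\end{enumerate}
\end{definition}

\begin{definition}[\cite{GRS}]
The \textbf{predecessor graph} of a vertex is the union of the paths ending there, and its \textbf{successor graph} is the union of the paths starting there. The \textbf{computation width} $\cw(C)$ is the largest size of an antichain in a successor graph.
\end{definition}

A vertex $v$ consists of $h(v)$ consecutive \emph{steps}, and $C$ partially orders all the steps. A task is \emph{known} at a step if it was executed at a preceding step. It is \emph{available} if it is unknown and all its predecessors are known. In an \emph{execution}, one available task is executed at every step where some task is unknown. Such steps are \emph{busy}, the others are \emph{idle}, and the work is the number of busy steps. The least work of an execution is $W_{\OPT}(C)$.

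The choices of an on-line algorithm $A$ at $v$ may depend on $G$, on $p$, on the labeled and weighted predecessor graph of $v$, and on a random string shared by all processors. So our lower bounds allow identities, full histories and unlimited computation. The pattern does not depend on the random string. The work of $A$ is $W_A(C)$, and $A$ is \emph{$\rho$-competitive} on $C$ if $\Exp W_A(C)\le\rho\,W_{\OPT}(C)$.

\begin{definition}
For $p\ge w\ge2$, the \textbf{coefficient} $\gamma(G,p,w)$ is the infimum of the numbers $\gamma$ for which some on-line algorithm is $(1+\gamma w)$-competitive on every pattern with $\cw(C)\le w$.
\end{definition}

All constants in $O(\cdot)$ are absolute.

\section{Lower Bounds and Algorithm Modified-$RS$}

We first describe the adversary and prove the two lower bounds. We then turn to upper bounds and show that Modified-$RS$ matches the second lower bound on suitable graphs.

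\subsection{Plans and Their Patterns}\label{sec:plans}

A \emph{plan} is an ordered partition of $V$ into \emph{rounds} such that every union of initial rounds is closed. Round $i$ is divided into $b_i$ \emph{parts} of a common size $q_i$, and tasks in different parts of a round must be incomparable. A round with $b_i\ge2$ is a \emph{fork}.

A plan with all $b_i\le w\le p$ defines a random pattern. There are vertices $z_0,z_1,\dots$ of weight $0$ and label $[p]$. For round $i$ we draw $b_i$ distinct processors uniformly, independently of other rounds. Each of them forms a singleton vertex of weight $q_i$ between $z_{i-1}$ and $z_i$. Any other processors wait on the edge $(z_{i-1},z_i)$. After the last merge, the processors split into $w$ groups of weight $t$. The computation width is $w$.\footnote{If waiting processors are required to form a vertex of weight $0$, a round has width at most $b_i+1$. The same proofs then give Theorem~\ref{thm:all} for $w\ge3$ and Theorem~\ref{thm:sharp} for $w>t$.}

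Following the plan gives $W_{\OPT}=t$. Run an algorithm $A$ on the pattern, and let $L$ be the number of tasks unknown at the last merge. Exactly $t$ steps precede that merge and all of them are busy, so $W_A=t+wL$. Hence, if $A$ is $(1+\gamma w)$-competitive on patterns of width at most $w$,
\begin{equation}\label{eq:left}
\Exp L\le\gamma t .
\end{equation}

The \emph{history} before round $i$ consists of the random string and the earlier draws. It determines the set $I_i$ of tasks known at the start of the round. It also determines, for each processor $a$, the set $S_{i,a}$ of $q_i$ tasks that $a$ would execute if drawn, because $a$ cannot see who else is drawn. The set $S_{i,a}$ is disjoint from $I_i$, and $I_i\cup S_{i,a}$ is closed.

Let $N_i(x)$ count the executions of $x$ in round $i$. Conditionally on the history, define
\[
\pi_i(x)=\Pr[N_i(x)\ge1],\qquad \omega_i(x)=\Pr[N_i(x)\ge2].
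\]
Each task is executed in at most one round, so $L=\sum_{i,x}\max(N_i(x)-1,0)$. In particular,
\begin{equation}\label{eq:omega}
\Exp\sum_{i,x}\omega_i(x)\le\Exp L .
\end{equation}

\begin{lemma}\label{lem:collide}
In every fork, $\sum_x\pi_i(x)^2\le14\sum_x\omega_i(x)+b_i^2q_i/p$.
\end{lemma}

\begin{proof}
Fix $x$ and drop the indices. Let $n$ be the number of processors $a$ with $x\in S_a$, and call them hits. Then $\pi\le bn/p$. If $n\le1$, this gives $\pi^2\le\pi b/p$.

Let $n\ge2$ and draw the processors one at a time. The first $\lceil b/2\rceil$ draws contain a hit with probability at least $\pi/2$. If they contain exactly one, at least $n/2$ hits remain. The other $\lfloor b/2\rfloor\ge b/3$ draws then contain a hit with probability at least $1-e^{-bn/(6p)}\ge1-e^{-\pi/6}\ge\pi/7$. Thus $\omega\ge\pi^2/14$. Now sum over $x$, using $\sum_x\pi(x)\le bq$.
\end{proof}

\subsection{Lower Bound for Every Task Graph and Every Width}

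\begin{theorem}\label{thm:all}
There are constants $c_0,C_0>0$ with the following property. Let $G$ be any $t$-DAG with $k$ levels, and let $\ell=\lceil\log_2k\rceil+2$. If $w\ge2$ and $p\ge\max(w,C_0\ell^3)$, then
\[
\gamma(G,p,w)\ge\frac{c_0\,(1-k/t)}{\ell\,\ln\ell\,(\ln\ell+\ell/w)} .
\]
\end{theorem}

Let $m=t-k$. We may assume $m\ge1$. Set
\[
d=\min(w,\ell),\quad R=\lceil3\ln(20\ell)\rceil,\quad \alpha=\frac d{20\ell},\quad
K=\Big\lceil\frac{12R}\alpha\Big\rceil+4R^2,\quad \varepsilon=\frac1{10^5K\ell}.
\]
Then $1/\varepsilon=O(\ell\ln\ell\,(\ln\ell+\ell/w))$ and $d/\varepsilon=O(\ell^3)$. Choose $C_0$ so that $p\ge d/\varepsilon$. Throughout this subsection we suppose that $A$ is $(1+\varepsilon mw/t)$-competitive on patterns of width at most $w$. It suffices to derive a contradiction.

A \emph{$q$-plan} is a plan in which each round is either a single task or a fork with at most $d$ parts of size $q$. If it has $n$ forks containing $f$ tasks in total, its \emph{value} is $f-\alpha nq$. Let $F(q)$ be the largest value of a $q$-plan.

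Exactly $m$ tasks lie outside a fixed longest chain, and this chain meets at most one part of each fork. Hence $f\le2m$ and $nq\le m$. By \eqref{eq:left}, \eqref{eq:omega} and Lemma~\ref{lem:collide}, the run of $A$ on any $q$-plan satisfies
\begin{equation}\label{eq:small}
\Exp L\le\varepsilon m,\qquad
\Exp\sum_{\text{forks }i}\ \sum_x\pi_i(x)^2\le14\varepsilon m+\frac{2md}p\le16\varepsilon m .
\end{equation}
The main step shows that such an algorithm lets us double the size of the parts at little cost.

\begin{lemma}\label{lem:double}
For every integer $q\ge1$, we have $F(2q)\ge F(q)-m/(4\ell)-Rq$.
\end{lemma}

\begin{proof}
Take a $q$-plan of value $F(q)=f-\alpha nq$. In this proof, $i$ ranges over its forks.

\emph{One experiment.} Run $A$ on the random pattern of the plan, and mark each fork independently with probability $1/K$. At a marked fork $i$, repeat the draw of $b_i$ processors $K$ more times, independently. Call the resulting $Kb_i$ sets $S_{i,a}$, listed with multiplicity, the \emph{ghosts} of $i$. They have no influence on the run.

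Let $i_1<\dots<i_s$ be the marked forks. Let $U_j$ consist of $I_{i_j}$, the tasks in ghosts of earlier forks, and the tasks lying in at least two ghosts of $i_j$. Let $U_j'$ be the union of $U_j$ and all ghosts of $i_j$. Unions and intersections of closed sets are closed, so
\[
U_1\subseteq U_1'\subseteq U_2\subseteq\dots\subseteq U_s\subseteq U_s'
\]
is a sequence of closed sets. Let $\tau(x)\in\{0,\dots,2s\}$ count the terms that omit $x$. Then $x<y$ implies $\tau(x)\le\tau(y)$.

Call $x$ \emph{good} if $\tau(x)$ is odd. Equivalently, $x$ lies in exactly one ghost of some fork and in no ghost of an earlier fork. If $x<y$ are good and $\tau(x)=\tau(y)=2j-1$, then they have the same unique ghost at $i_j$. Indeed, if $S$ is the ghost of $y$, then $I_{i_j}\cup S$ is closed and $x\notin I_{i_j}$.

Let $g(x)$ be the probability that $x$ is good, and let $\chi_i(x)$ indicate that $x$ lies in no ghost of a fork before $i$. Omitting the argument $x$,
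\[
g=\Exp\sum_i\chi_i(\pi_i-\omega_i)(1-\pi_i)^{K-1}
\ge\Exp\sum_i\chi_i\pi_i-\Exp\sum_i(\omega_i+K\pi_i^2).
\]
Let $\theta(x)$ be the probability that $A$ executes $x$ in a fork. Given everything before fork $i$, the probability that $x$ is executed there or lies in one of its ghosts is at most $2\pi_i(x)$. Considering the first fork at which either happens gives $\theta\le2\,\Exp\sum_i\chi_i\pi_i$. Also $\theta(x)\le1$ and $\sum_x\theta(x)=f-\Exp L$. With \eqref{eq:omega} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:good}
\sum_x\min(1,2g(x))\ge f-3\varepsilon m-32K\varepsilon m\ge f-35K\varepsilon m .
\end{equation}

\emph{Combining experiments.} Perform $R$ independent experiments, each with its own run of $A$, obtaining $\tau_1,\dots,\tau_R$. Let $\Gamma$ be the number of tasks that are good at least once. Concavity on $[0,1/2]$ gives $1-(1-g)^R\ge(1-2^{-R})\min(1,2g)$. Thus \eqref{eq:good} implies
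\[
\Exp\Gamma\ge f-35K\varepsilon m-2^{1-R}m .
\]
Let $T=\tau_1+\dots+\tau_R$, and call the nonempty sets $T^{-1}(z)$ \emph{slices}. Their number $\sigma$ satisfies $\Exp\sigma\le1+2Rn/K$.

Comparable tasks in one slice agree in every $\tau_r$, because each $\tau_r$ is monotone. Consider a connected component of the comparability graph of a slice. If one of its tasks is good in experiment $r$, then all its tasks are good in that experiment and lie in a single ghost. The component then has at most $q$ tasks.

\emph{The new plan.} Schedule the slices in increasing order of $T$. In a slice, let $Y$ be the union of the components with at most $q$ tasks. While $|Y|\ge6q$, do the following.
\begin{enumerate}
\item Put $b=\min(d,\lfloor|Y|/(3q)\rfloor)$, so that $b\ge2$.
\item Greedily combine what remains of the components into $b$ disjoint sets with sizes in $[2q,3q)$, without dividing a component between sets.
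\item Take the first $2q$ tasks of each set in a topological order. Make these the parts of the next fork, and delete them from $Y$.
\end{enumerate}
Then schedule the rest of the slice as single tasks, in topological order. Every predecessor of a task lies in an earlier slice or in the same component, so the result is a $2q$-plan. Its forks contain at least $\Gamma-6q\sigma$ tasks.

Since forks contain at most $2m$ tasks, at most $m/(qd)$ of them have $d$ parts. A fork with fewer parts is formed only when $|Y|<3qd$, and it removes at least a third of $Y$. Each slice therefore has at most $\log_{3/2}d\le R$ such forks. The value of the plan is at least
\[
\Gamma-\frac{2\alpha m}d-(6+2\alpha R)\,q\sigma .
\]
Our parameters satisfy
\[
6+2\alpha R\le R,\qquad (6+2\alpha R)\frac{2R}K\le\alpha,\qquad
35K\varepsilon+2^{1-R}+\frac{2\alpha}d\le\frac1{4\ell}.
\]
So the expected value is at least $f-\alpha nq-m/(4\ell)-Rq$, and some outcome attains this.
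\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $q_0=1+\lfloor m/(4k)\rfloor$. Cut each level of $G$ into forks with two parts of size $q_0$, leaving at most $2q_0-1$ single tasks. The forks contain at least $m-2k(q_0-1)\ge m/2$ tasks. As $\alpha\le1/20$, we get $F(q_0)\ge0.48m$.

Double $q$, starting from $q_0$, until $q\ge m/(100R)$. This takes at most $\ell$ doublings, and the terms $Rq$ in Lemma~\ref{lem:double} sum to at most $m/50$. For the final $q$,
\[
F(q)\ge0.48m-m/4-m/50>0 .
\]
Hence some $q$-plan has a fork $i$, and in particular $q\le m$.

A set $S_{i,a}$ can contain only the first $q$ unknown tasks of the fixed longest chain, together with tasks outside that chain. So $\pi_i$ is supported on at most $m+q\le2m$ tasks, while $\sum_x\pi_i(x)\ge q$. By Cauchy--Schwarz,
\[
\sum_x\pi_i(x)^2\ge\frac{q^2}{2m}\ge\frac m{20000R^2}.
\]
But $K\ell\ge8R^2$ gives $16\varepsilon m\le m/(50000R^2)$, contradicting \eqref{eq:small}.
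\end{proof}

Some assumption on $p$ is necessary. With two processors and independent tasks, working from opposite ends of a list is optimal on every pattern.

\subsection{The Sharp Lower Bound for Large Width}

\begin{theorem}\label{thm:sharp}
Let $k$ be sufficiently large, and let $G$ be any $t$-DAG with $k$ levels and $t\ge k^2$. If $w\ge t$ and $p\ge\max(w,t\ln t)$, then
\[
\gamma(G,p,w)\ge\frac{\ln\ln k-O(\ln\ln\ln k)}{\ln k}.
\]
\end{theorem}

A \emph{unit plan} is a plan with all $q_i=1$, so its rounds are antichains. Let $\Phi$ be the maximum of $\sum_ib_i\ln b_i$ over unit plans. Part (b) of the next lemma uses the interval representation of~\cite[Section~3]{CFJJM}.

\begin{lemma}\label{lem:slots}
\begin{enumerate}
\item[(a)] Assign to each task a slot $s(x)$ in a linearly ordered set, so that $x<x'$ implies $s(x)<s(x')$. If the slots have positive weights $\beta_s$ of total at most $Mt$, then $\sum_x\ln\beta_{s(x)}\le\Phi+t\ln M$.
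\item[(b)] If the numbers $y_x\ge t/k$ sum to at most $2t$ on every chain, then $\sum_x\ln y_x\le\Phi+O(t\ln\ln k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The occupied slots form a unit plan, say with sizes $n_s$. Jensen's inequality gives $\sum_sn_s\ln(\beta_s/n_s)\le t\ln M$, and $\sum_sn_s\ln n_s\le\Phi$.

(b) Let $z_x$ be the largest $y$-weight of a chain ending at $x$. The intervals $(z_x-y_x,z_x]$ lie in $(0,2t]$, and the interval of $x$ lies to the left of that of $x'$ whenever $x<x'$. Choose $j$ with $2^jt/k\le y_x<2^{j+1}t/k$. The interval of $x$ contains a multiple $\xi$ of $2^jt/k$. Give $x$ the slot $(\xi,j)$, of weight $2^jt/k\ge y_x/2$, and order the slots lexicographically. There are $O(\ln k)$ values of $j$, each contributing total weight at most $2t$. Apply (a).
\end{proof}

The error in (b) has the same order as the gain we are looking for. We use (b) only to show that the size of the round in which a task is executed is fairly predictable. The final comparison uses (a), with a much smaller error.

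\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\delta=\ln\ln k/\ln k$. Run any algorithm $A$ on the pattern of a unit plan attaining $\Phi$, and let $D=\Exp L$. By \eqref{eq:left} it suffices to bound $D/t$ from below, and we may assume $D\le\delta t$.

\emph{Step 1: execution probabilities are small.} Let $b^*(x)$ be the size of the round that contains $x$ in the plan. Lemma~\ref{lem:slots}(b), with $y_x=b^*(x)+t/k$, gives
\[
\sum_x\ln\Big(1+\frac t{k\,b^*(x)}\Big)=O(t\ln\ln k).
\]
A round of size one contributes at least $\ln k$, so there are $O(\delta t)$ such rounds. Each has $\sum_x\pi_i(x)^2\le1$. Applying Lemma~\ref{lem:collide} and \eqref{eq:omega} to the other rounds,
\begin{equation}\label{eq:pi}
\Exp\sum_{i,x}\pi_i(x)^2\le O(\delta t)+14D+t^2/p=O(\delta t).
\end{equation}

\emph{Step 2: round sizes are predictable.} Let $X$ be the closed set of $t-L$ tasks known at the last merge. For $x\in X$, let $i(x)$ be the round in which $A$ executes $x$, and put $b(x)=b_{i(x)}$. For $x\notin X$, put $b(x)=t/k$. Each repeated execution removes at most $\ln t$ from $\sum_ib_i\ln b_i$, so
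\begin{equation}\label{eq:follow}
\sum_x\ln b(x)\ge\Phi-L\ln t+L\ln(t/k)=\Phi-L\ln k .
\end{equation}
Comparable tasks are executed in different rounds. Therefore the numbers
\[
y_x=\Exp\big[b(x)\mathbf 1_{x\in X}\big]+t/k
\]
satisfy the hypothesis of Lemma~\ref{lem:slots}(b). Put $Z_x=\ln(y_x/b(x))$. That lemma and \eqref{eq:follow} give $\sum_x\Exp Z_x\le O(t\ln\ln k)$. The negative part of $Z_x$ has expectation at most $\Exp e^{-Z_x}\le1$, so $\sum_x\Exp|Z_x|=O(t\ln\ln k)$.

Call $c_i=\lfloor\ln b_i\rfloor$ the \emph{class} of round $i$. For integers $c$ define
\[
\kappa_x(c)=\frac1{4(1+|c-\ln y_x|)^2}.
\]
These numbers are not random, and $\sum_c\kappa_x(c)\le1$. By Jensen's inequality,
\begin{equation}\label{eq:class}
\Exp\sum_{x\in X}\ln\frac1{\kappa_x(c_{i(x)})}
\le\sum_x\Exp\big[\ln4+2\ln(2+|Z_x|)\big]=O(t\ln\ln\ln k).
\end{equation}

\emph{Step 3: tasks wait through many rounds of one class.} Let $r_i(x)$ count the rounds $j\le i$ of class $c_i$ at whose start $x$ is available. Put $Q=\lfloor1/\delta\rfloor$ and $H=\sum_{j=1}^Q1/j$. If $x$ is available at the start of round $i$ and $r_i(x)\le Q$, let
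\[
u_i(x)=\frac{\kappa_x(c_i)}{H\,r_i(x)},
\]
and otherwise let $u_i(x)=0$. The history before round $i$ determines $u_i(x)$, and $\sum_iu_i(x)\le1$ in every run.

For $x\in X$ write $i=i(x)$ and $r(x)=\min(Q,r_i(x))\ge1$. We claim that
\[
\ln\frac Q{r(x)}\le\frac{u_i(x)}{\pi_i(x)}+Q\pi_i(x)+\ln\frac1{\kappa_x(c_i)}+\ln H .
\]
If $r(x)=Q$, the left side is zero and the right side is nonnegative. Otherwise
\[
\frac Q{r(x)}=\frac{u_i(x)}{\pi_i(x)}\cdot Q\pi_i(x)\cdot\frac H{\kappa_x(c_i)},
\]
and the claim follows from $\ln z\le z$.

Given the history, the event $i(x)=i$ has probability $\pi_i(x)$. Sum the claim over $x\in X$ and take expectations. The first term contributes at most $\Exp\sum_{i,x}u_i(x)\le t$. The second contributes $O(Q\delta t)=O(t)$ by \eqref{eq:pi}. The last two contribute $O(t\ln\ln\ln k)$, using \eqref{eq:class}. Since $D\ln Q=O(t)$,
\begin{equation}\label{eq:wait}
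\Exp\sum_{x\in X}\ln r(x)\ge(t-D)\ln Q-O(t\ln\ln\ln k)\ge t\ln\ln k-O(t\ln\ln\ln k).
\end{equation}

\emph{Step 4: waiting tasks can be gathered into larger rounds.} Fix a run, and number the rounds within each class $1,2,\dots$. A task $x\in X$ is available in $r(x)$ consecutive rounds of class $c=c_{i(x)}$, ending with $i(x)$. Choose $j$ with $2^j\le r(x)<2^{j+1}$. One of these rounds, say $i'$, has a number divisible by $2^j$. Give $x$ the slot $(i',j)$, of weight
\[
2^je^c\ge\frac{r(x)\,b(x)}{2e}.
\]
Order these slots lexicographically. Follow them with $k$ slots of weight $t/k$, which receive the tasks outside $X$ according to their levels.

This assignment respects the dependencies. The set $X$ is closed, and if $x<x'$ both lie in $X$, then $x'$ becomes available only after round $i(x)$. For fixed $j$, at most a fraction $2^{-j}$ of the rounds of each class supply a slot, so these slots weigh at most $\sum_ie^{c_i}\le t$ in total. Lemma~\ref{lem:slots}(a) applies with $M=\log_2Q+2$ and yields
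\[
\sum_x\ln b(x)+\sum_{x\in X}\ln r(x)\le\Phi+O(t\ln\ln\ln k).
\]
Take expectations and substitute \eqref{eq:follow} and \eqref{eq:wait}. We get $D\ln k\ge t\ln\ln k-O(t\ln\ln\ln k)$.
\end{proof}

\subsection{Upper Bounds and Analysis of Modified-$RS$}

At each busy step, Modified-$RS$~\cite{KRS} executes a uniformly random unknown task from the lowest level that has one, using fresh randomness. We begin with two facts about arbitrary algorithms.

Fix a pattern $C$ and an optimal execution, which we call $\OPT$. From now on, \emph{busy} and \emph{idle} refer to $\OPT$. Let $B(u)$ be the number of busy steps preceding a step $u$. If $u$ is idle, then $B(u)\ge t$.

\begin{lemma}\label{lem:charge}
Suppose that at every idle step $u$ the expected number of tasks unknown to $A$ is at most $\gamma B(u)$. Then $A$ is $(1+\gamma\,\cw(C))$-competitive on $C$.
\end{lemma}

\begin{proof}
The work of $A$ at busy steps is at most $W_{\OPT}(C)$. For an idle step $u$, let $a_u$ be the probability that $A$ executes a task there. Charge $a_u/B(u)$ to each busy step preceding $u$.

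By Dilworth's theorem, the idle steps following a given busy step can be partitioned into at most $\cw(C)$ chains. Take one such chain, with first step $u_0$. Along it $B(u)\ge B(u_0)$, and $A$ executes distinct tasks, all unknown to it at $u_0$. The chain therefore charges the busy step at most $\gamma$. Summing over the $W_{\OPT}(C)$ busy steps proves the lemma.
\end{proof}

\begin{theorem}\label{thm:greedy}
On a $t$-DAG with $k$ levels, every algorithm is $(1+(1-k/t)\,\cw(C))$-competitive on every pattern $C$.
\end{theorem}

\begin{proof}
Trace the executions by $\OPT$ backwards along a longest chain of tasks. This shows that every idle step $u$ is preceded by a chain of $k$ steps. Along that chain, any algorithm either finishes or executes $k$ distinct tasks. At most $t-k\le(1-k/t)B(u)$ tasks are unknown to it at $u$, and Lemma~\ref{lem:charge} applies.
\end{proof}

Some graphs in the range of Theorem~\ref{thm:sharp} allow no asymptotic improvement. As in the two-level case of~\cite{KRS}, a small level can block a large one. Take the complete graph with level sizes $1,\dots,1,a,t-a-k+2$, where $a=\lfloor\sqrt t\rfloor$, and use its levels as a unit plan. By the inequality of arithmetic and geometric means, level $k-1$ is finished in its own round with probability at most $(p/a)^a/\binom pa=O(a!/a^a)=o(1)$. Otherwise no task of level $k$ is executed before the last merge. Hence $\gamma=1-o(1)$.

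\subsubsection{Upper Bound for Modified-$RS$ on Shrinking Levels}

We now reach the other end of the range. The levels will shrink steadily, so that an algorithm lagging behind $\OPT$ works on a level much larger than the one $\OPT$ is executing. It then makes few repetitions, and its lag hardly grows.

\begin{theorem}\label{thm:example}
For every sufficiently large $k$ there is a complete $k$-level $t$-DAG, with $k^2\le t\le k^4$, on which Modified-$RS$ is $(1+\gamma_k\,\cw(C))$-competitive for every $p$ and every pattern $C$, where
\[
\gamma_k=\frac{\ln\ln k+O(\ln\ln\ln k)}{\ln k}.
\]
\end{theorem}

\begin{proof}
\emph{The graph.} Put
\[
\lambda=\lceil\ln k\,\ln\ln k\rceil,\qquad \mu=\lambda+\lceil3\ln\ln k\rceil,\qquad \eta=k^{-1/2}.
\]
Let $J$ be the largest integer with $k'=1+\mu+\dots+\mu^J\le k$. Identify levels $1,\dots,k'$ with the nodes of the complete $\mu$-ary tree of depth $J$, in breadth-first order. A level at depth $\nu$ has $k^2\lambda^{J-\nu}$ tasks. The last $k-k'$ levels have one task each.

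Depth $\nu$ holds $k^2\lambda^J(\mu/\lambda)^\nu$ tasks, so $k^2\le t\le k^4$. We have $J=\ln k/\ln\mu+O(1)$ and $(\mu/\lambda)^J=1+O(1/\ln\ln k)$. Let $t^*$ count the tasks at depth $J$ or in the last $k-k'$ levels. Then
\begin{equation}\label{eq:tail}
\frac{t^*}t\le\frac{(\mu/\lambda)^J}{J+1}+\frac1k=\frac{\ln\ln k+O(\ln\ln\ln k)}{\ln k}.
\end{equation}
We show that Modified-$RS$ is very likely to finish a level by the time $\OPT$ finishes its children.

\emph{A recurrence.} Let level $i$ have children of size $b\ge k^2$. Put $r_0=\lambda b$, the size of level $i$. With $r=r_{s-1}$, define
\[
r_s=\begin{cases}\big\lfloor r^2/(r+b)+\eta b\big\rfloor&\text{if }r>2\eta b,\\[2pt] 0&\text{otherwise.}\end{cases}
\]
We claim that $r_\mu=0$. Follow the quantity $x=r_s/b$. While $x\ge1$, it drops by at least $(1-2\eta)x/(1+x)$ per iteration, so $x+\ln x$ drops by at least $1-2\eta$. After at most $\lambda+\ln\lambda+1$ iterations we have $x<1$, and after two more $x\le1/4$. From then on, an iteration replaces $2x$ by at most $\max((2x)^2,4\eta)$. Thus $x\le2\eta$ within $\lceil\log_2\log_2k\rceil$ further iterations, and one more gives $0$. The total is at most $\mu$ for large $k$.

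Throw $b$ balls independently and uniformly into $r=r_{s-1}\ge1$ bins. The expected number of empty bins is at most $re^{-b/r}\le r^2/(r+b)$. If $r>2\eta b$, the bounded differences inequality shows that more than $r_s$ bins are empty with probability at most $e^{-2\eta^2b}\le e^{-2k}$. If $r\le2\eta b$, some bin is empty with probability at most $re^{-1/(2\eta)}$. In both cases,
\begin{equation}\label{eq:bins}
\Pr[\text{more than $r_s$ bins are empty}]\le\zeta:=te^{-\sqrt k/2}.
\end{equation}

\emph{Targets.} Let level $j$ be child number $s$ of level $i$. Say that \emph{target $j$} holds at a step if Modified-$RS$ knows there all levels before $i$, and all but at most $r_s$ tasks of level $i$. Target $1$ always holds. Because $r_\mu=0$, target $j-1$ implies that all levels before $i$ are known and at most $r=r_{s-1}$ tasks of level $i$ are unknown. Target $k'$ implies that at most $t^*$ tasks are unknown.

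Let $2\le j\le k'$, and let $u$ be a step at which $\OPT$ knows levels $1,\dots,j$. Fix steps $u_1,\dots,u_b$ preceding $u$ at which $\OPT$ executes the $b$ tasks of level $j$. At each of them $\OPT$ knows levels $1,\dots,j-1$. Call $(u,j)$ \emph{bad} if target $j-1$ holds at all of $u_1,\dots,u_b$ but target $j$ fails at $u$. We claim that this has probability at most $\zeta$.

The claim is clear if $r=0$. Otherwise, reveal the random choices along a linear extension of the order on steps, and list the $u_n$ in that order. Put $Y_0=r$. For $n\ge1$, put $Y_n=0$ if target $j-1$ fails at one of $u_1,\dots,u_n$. If it holds at all of them, let $Y_n$ count the tasks of level $i$ that Modified-$RS$ neither knows nor executes at any of these steps.

The sequence $Y_n$ is nonincreasing. Given all choices revealed before $u_n$, it drops with probability at least $Y_{n-1}/r$. For $n=1$ the drop is certain. For $n>1$ and $Y_{n-1}>0$, it is certain if the target fails at $u_n$ or one of the counted tasks is already known there. In the remaining case the algorithm chooses uniformly from at most $r$ tasks, which include all $Y_{n-1}$ counted ones. By a step-by-step coupling, $Y_b$ is stochastically at most the number of empty bins in \eqref{eq:bins}. A bad pair has $Y_b>r_s$, which proves the claim.

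\emph{Conclusion.} Let $u$ be idle. Consider the pairs $(u',j)$ as above in which $u'$ is $u$ or a busy step preceding $u$. There are at most $2kB(u)$ of them. If none is bad, induction on $j$ shows that target $j$ holds at $u'$ for each of these pairs. In particular, target $k'$ holds at $u$. The expected number of tasks unknown to Modified-$RS$ at $u$ is therefore at most
\[
t^*+2kB(u)\,\zeta\,t\le\Big(\frac{t^*}t+2k^9e^{-\sqrt k/2}\Big)B(u).
\]
Lemma~\ref{lem:charge} and \eqref{eq:tail} complete the proof.
\end{proof}

\section{Conclusions}

Given at least polylogarithmically many processors in $k$, the optimal competitive ratio of every $k$-level task graph at width $w\ge2$ exceeds $1$ by $w(1-k/t)$, up to a factor polylogarithmic in $k$. When $t\ge k^2$, $w\ge t$ and $p\ge\max(w,t\ln t)$, the coefficient of $w$ lies between $(1-o(1))\ln\ln k/\ln k$ and $1$, and both ends are attained asymptotically.

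Two questions remain open. First, the smallest coefficient at small width is not determined. For $w\ge\log_2k$ our bounds differ by a factor $O((\ln\ln k)^3)$. For constant $w$ and $t\ge2k$ they are of order $1/(\ln^2k\,\ln\ln k)$ and $\ln\ln k/\ln k$. Second, we do not know whether the coefficient of a given task graph can be efficiently approximated within a constant factor.

\end{document}
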